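\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}

\begin{document}
\title{A Short Convergence Proof for Personalised Compliance Control with Small Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Ferraro, Zhao, King and Shorten for personalised compliance pricing. The theorem concerns agents with a saturated linear response, a fixed delay, normalised initial data and gains that scale with a small parameter $\epsilon$. It bounds by $B\delta^{-2}\epsilon$ the long-run probability that an agent's average compliance misses a target in $(0,1)$ by more than $\delta$. Our proof consists of one induction and one drift inequality. It gives explicit constants and does not need the original restriction $\beta_0\le 1$ on the individual gain.
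\end{abstract}

\begin{IEEEkeywords}
Social Compliance, Control Theory, Stochastic Approximation, Lyapunov Functions.
\end{IEEEkeywords}

\section{Introductory remarks}

Our aim is to explain, by an elementary argument, why the pricing scheme of Ferraro, Zhao, King and Shorten \cite{FZKS} works. In that scheme an agent who borrows a shared asset, say a battery, leaves a deposit and forfeits it by breaking the rules. Two feedback signals set the deposit. One reacts to the whole population, and the other to the agent's own record. The scheme has been applied to mask wearing \cite{Mask}, and a related one to drivers in mixed traffic \cite{Traffic}. The main theorem of \cite{FZKS} says that, for suitably small gains, the averaged compliance of each agent concentrates near a prescribed target.

The only proof of this theorem that we know is the original one, which follows the ODE method \cite{Borkar}. A Gr\"onwall estimate compares the random process with a delayed difference equation, and a second one compares that equation with a differential equation. A phase-plane analysis then shows that the flow contracts, an excursion argument bounds the random process, and these estimates are iterated over blocks of order $\epsilon^{-1}$ steps.

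We work directly with single steps of the random process. An induction shows that the price stays bounded, and on the resulting bounded set an explicit function contracts in expectation, up to a small error. No comparison system, Gr\"onwall estimate, phase portrait or time block is needed.

The ingredients have well-known origins. From \cite{FZKS} we keep the reduction to two variables per agent, the treatment of the global signal as a perturbation, and the observation that a saturated agent acts deterministically. Our starting point is that the two variables obey a perturbed form of Polyak's heavy ball method \cite{Polyak}, whose stochastic version is analysed with Lyapunov functions in \cite{GPS}. This suggests two classical devices: the energy with a cross term used for Langevin dynamics in \cite{MSH}, and the shift of the position by a multiple of the momentum, used for example in \cite{GFJ}. The passage from a drift inequality to a mean-square bound is also standard; see \cite[Section 3.1]{NM}.

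The rates in \cite{GPS} assume strong convexity, and those in \cite[Section 3.1]{NM} assume global exponential stability. Saturation destroys both properties, and our induction is what makes up for this. None of the cited results is used in the proof.

\subsection{Paper structure}
Section \ref{sec:model} recalls the model, Section \ref{sec:theory} states and proves the theorem, and Section \ref{sec:end} concludes. The induction is carried out in the Appendix.

\section{Mathematical Framework}\label{sec:model}

We use the model of \cite{FZKS}, including its measurement delay. There are $n$ agents, a target $Q^*\in(0,1)$ and an integer delay $m\ge0$. The variable $M_i(k)\in\{0,1\}$ records whether agent $i$ complies at time $k$, and $\overline{M_i(k)}$ is its discounted average. The global and individual price signals are $C(k)$ and $c_i(k)$. For $k\ge0$,
\begin{align}
C(k+1)&=C(k)+\alpha\Big(Q^*-\frac1n\sum_{j=1}^nM_j(k-m)\Big),\label{C}\\
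c_i(k+1)&=c_i(k)+\beta\big(Q^*-\overline{M_i(k-m)}\big),\label{c}\\
\overline{M_i(k+1)}&=\gamma\,\overline{M_i(k)}+(1-\gamma)M_i(k+1).\label{Mbar}
\end{align}
Write $\F(k)$ for the $\sigma$-algebra describing the history of all agents up to time $k$. Agent $i$ has a constant proclivity $q_i$ and responds to the price according to
\begin{equation}\label{response}
\P\big(M_i(k+1)=1\,|\,\F(k)\big)=p\big(q_i+C(k)+c_i(k)\big),
\end{equation}
where $p(x)=\min\{1,\max\{0,x\}\}$.

The initial data are the values of these variables at times $k=-m,\dots,0$. They are called \emph{normalised} if, at those times and for every $i$, we have $M_i(k)\in\{0,1\}$ and both $\overline{M_i(k)}$ and $q_i+C(k)+c_i(k)$ lie in $[0,1]$. Finally, the gains depend on a parameter $\epsilon>0$ through
\begin{equation}\label{scaling}
\alpha=\epsilon^{3/2}\alpha_0,\qquad \beta=\epsilon\beta_0w,\qquad 1-\gamma=\epsilon w .
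\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

The following is Theorem 1 of \cite{FZKS}, without its hypothesis $\beta_0\le1$.

\medskip
\begin{thm}\label{main}
Fix $Q^*\in(0,1)$, an integer $m\ge0$, and $\alpha_0,\beta_0,w>0$. There exist $B,\epsilon_0>0$, depending only on these five numbers, with the following property. If $0<\epsilon\le\epsilon_0$ and the system (\ref{C})--(\ref{scaling}) starts from normalised initial data, then for every agent $i$ and every $\delta>0$,
\begin{equation}\label{claim}
\limsup_{k\to\infty}\P\big(|\overline{M_i(k)}-Q^*|>\delta\big)\le B\,\delta^{-2}\epsilon .
\end{equation}
In particular, for $\delta=\epsilon^{1/3}$ the left side is at most $B\epsilon^{1/3}$.
\end{thm}

\medskip
\noindent\emph{Remark:} The constants are explicit. With
\[
\rho=\min\{Q^*,1-Q^*\},\quad L=3+3\beta_0,\quad A=mw+\frac{\alpha_0}{\beta_0w},
\]
we prove the theorem for
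\[
\epsilon_0=\min\Big\{1,\frac1w,\frac{\rho^2}{A^2}\Big\},\qquad
B=\frac{2L^5(\beta_0w+A^2)}{\rho^2\beta_0^2}.
\]
We have not tried to optimise these values.

\subsection{Proof of Theorem \ref{main}}

We first absorb the delay and the global signal into one small error term. We then bound the price, and finish with the drift inequality.

Put $s=1-\gamma$ and $\theta=ms+\alpha/\beta$, and note that $\beta=\beta_0s$. For $\epsilon\le\epsilon_0$ we have $\theta\le A\epsilon^{1/2}$, and
\begin{equation}\label{small}
0<s\le1,\qquad \theta\le\rho .
\end{equation}
By (\ref{Mbar}), from time $0$ onwards $\overline{M_i(k)}$ stays in $[0,1]$ and moves by at most $s$ per step. Fix an agent $i$ and define
\begin{align*}
X(k)&=q_i+C(k)+c_i(k)-Q^*,\\
Z(k)&=\beta_0\big(\overline{M_i(k)}-Q^*\big).
\end{align*}
Equations (\ref{C})--(\ref{Mbar}) give
\begin{align}
X(k+1)-X(k)&=-sZ(k)+r(k),\label{X}\\
Z(k+1)-Z(k)&=-sZ(k)+\beta\big(M_i(k+1)-Q^*\big),\label{Z}
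\end{align}
where
\begin{align*}
r(k)={}&\beta\big(\overline{M_i(k)}-\overline{M_i(k-m)}\big)\\
&+\alpha\Big(Q^*-\frac1n\sum_{j=1}^nM_j(k-m)\Big).
\end{align*}
From now on let $k\ge m$. The error $r(k)$ is $\F(k)$-measurable, and
\begin{equation}\label{r}
|r(k)|\le\beta ms+\alpha=\beta\theta\le\beta\rho .
\end{equation}

Write $Y(k)=(X(k),Z(k))$ and $\Delta(k)=Y(k+1)-Y(k)$. Every point of $[0,1]$ is within $1-\rho$ of $Q^*$, so $s|Z(k)|\le\beta(1-\rho)$. By (\ref{X}) and (\ref{r}), $X$ therefore moves by at most $\beta$ per step. So does $Z$, since $\beta_0s=\beta$. Hence, in the Euclidean norm,
\begin{equation}\label{step}
\|\Delta(k)\|^2\le2\beta^2 .
\end{equation}
By (\ref{response}), the mean step is
\begin{equation}\label{mean}
\E[\Delta(k)\,|\,\F(k)]=s\,h(Y(k))+(r(k),0),
\end{equation}
where
\[
h(x,z)=(-z,\,f(x)-z),\quad f(x)=\beta_0\big(p(Q^*+x)-Q^*\big).
\]

Since $f$ is bounded, the restoring force is comparable to the displacement only on bounded sets. The next lemma, proved by induction in the Appendix, confines the process to such a set.

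\medskip
\begin{lemma}\label{bounded}
If (\ref{small}) holds and the initial data are normalised, then almost surely $|X(k)|\le L$ for all $k\ge m$.
\end{lemma}
\medskip

For $y=(x,z)\in\mathbb{R}^2$ define
\[
V(y)=\frac12(x-z)^2+\frac12z^2+2\int_0^xf(t)\,dt .
\]
The integral is nonnegative because $f(t)$ has the sign of $t$. The gradient is
\[
\nabla V(y)=(x-z,\;2z-x)+(2f(x),\,0).
\]
Its linear part has norm at most $\sqrt{1+1+1+4}<3$, and $f$ is $\beta_0$-Lipschitz, so $\nabla V$ is $L$-Lipschitz. Integrating along a segment gives
\begin{equation}\label{taylor}
V(y+d)\le V(y)+\nabla V(y)\cdot d+\tfrac L2\|d\|^2 .
\end{equation}
Since $V$ and $\nabla V$ vanish at the origin, we also have
\begin{equation}\label{upper}
\|\nabla V(y)\|\le L\|y\|,\qquad V(y)\le\tfrac L2\|y\|^2 .
\end{equation}

The function $V$ is chosen so that the terms in $xz$ and $zf(x)$ cancel in the following product:
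\begin{align*}
\nabla V(y)\cdot h(y)&=-z\big(x-z+2f(x)\big)\\
&\qquad+(2z-x)\big(f(x)-z\big)\\
&=-xf(x)-z^2 .
\end{align*}
For $|x|\le L$ we have $|f(x)|\ge\beta_0\min\{|x|,\rho\}\ge\beta_0\rho|x|/L$. As $\beta_0\rho/L\le1$, it follows that
\begin{equation}\label{decay}
\nabla V(y)\cdot h(y)\le-\frac{\beta_0\rho}{L}\|y\|^2\quad\text{whenever }|x|\le L .
\end{equation}

Now apply (\ref{taylor}) with $y=Y(k)$ and $d=\Delta(k)$, and take conditional expectations using (\ref{step}) and (\ref{mean}). Lemma \ref{bounded} lets us bound the term in $h$ by (\ref{decay}), while (\ref{r}) and (\ref{upper}) bound the term in $r(k)$. We obtain
\begin{align*}
&\E[V(Y(k+1))\,|\,\F(k)]-V(y)\\
&\qquad\le-\frac{\beta\rho}{L}\|y\|^2+\beta L\theta\|y\|+L\beta^2\\
&\qquad\le-\frac{\beta\rho}{2L}\|y\|^2+\frac{\beta L^3}{\rho}(\beta+\theta^2).
\end{align*}
The last line uses $L\theta\|y\|\le\frac{\rho}{2L}\|y\|^2+\frac{L^3}{2\rho}\theta^2$ and $L\le L^3/\rho$. Set
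\[
\lambda=\frac{\beta\rho}{L^2}\in(0,1),\qquad K=\frac{L^5}{\rho^2}(\beta+\theta^2).
\]
By (\ref{upper}), the bound just obtained is at most $-\lambda V(y)+\lambda K$. Taking expectations and iterating from time $m$ gives
\begin{equation}\label{iterate}
\E\,V(Y(k))\le(1-\lambda)^{k-m}\,\E\,V(Y(m))+K .
\end{equation}
Here $V(Y(m))\le L^3$, by (\ref{upper}) and $|X(m)|,|Z(m)|\le L$. Finally, $V(y)\ge z^2/2$, so Markov's inequality yields
\[
\limsup_{k\to\infty}\P\big(|\overline{M_i(k)}-Q^*|>\delta\big)\le\frac{2K}{\beta_0^2\delta^2}.
\]
Since $\beta+\theta^2\le(\beta_0w+A^2)\epsilon$, this proves (\ref{claim}). \hfill$\blacksquare$

\medskip
\noindent\emph{Remark:} It is noted in \cite{FZKS} that $q_i+C(k)+c_i(k)$ also concentrates near $Q^*$. We recover this in a finite-time form. Since $\|y\|^2\le2(x-z)^2+3z^2\le6V(y)$, inequality (\ref{iterate}) shows that, under the hypotheses of Theorem \ref{main} and for all $k\ge m$,
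\[
\E\big[X(k)^2+Z(k)^2\big]\le6L^3(1-\lambda)^{k-m}+6K .
\]

\medskip
\noindent\emph{Remark:} The response law (\ref{response}) was used only for the chosen agent $i$. The other agents entered only through (\ref{r}), which needs just $M_j(k)\in\{0,1\}$. Thus (\ref{claim}) remains true for each agent who obeys (\ref{response}), however the others choose their actions.

\section{Conclusions}\label{sec:end}

We have derived the convergence theorem of \cite{FZKS} from a pathwise bound on the price and a one-step drift inequality. The argument covers every fixed $\beta_0>0$ and every fixed delay, provided that $\epsilon$ is small enough. It makes no claim about gains or delays that violate (\ref{small}), and the exact stability region is not determined here.

\appendix[Proof of Lemma \ref{bounded}]

Let $U(k)=X(k)-Z(k)$. Subtracting (\ref{Z}) from (\ref{X}) gives
\begin{equation}\label{U}
U(k+1)-U(k)=\beta\big(Q^*-M_i(k+1)\big)+r(k).
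\end{equation}
For $k\ge m$, (\ref{r}) shows that this step has size at most $\beta(1-\rho)+\beta\rho=\beta\le\beta_0$. We prove by induction that, almost surely,
\begin{equation}\label{induction}
|U(k)|\le1+2\beta_0\quad\text{for all }k\ge m .
\end{equation}
This suffices, because $|Z(k)|\le\beta_0$ then gives $|X(k)|\le1+3\beta_0\le L$.

Normalisation gives $|X(0)|\le1$, and (\ref{small}) gives $\alpha\le\beta$ and $ms\le1/2$. By (\ref{C}) and (\ref{c}),
\[
|X(m)|\le1+m(\alpha+\beta)\le1+2\beta_0ms\le1+\beta_0 ,
\]
so the bound in (\ref{induction}) holds at time $m$. Suppose that it holds at some time $k\ge m$. There are three cases.
\begin{itemize}
\item If $|U(k)|\le1+\beta_0$, then $|U(k+1)|\le1+2\beta_0$ by the bound on the step.
\item If $U(k)>1+\beta_0$, then $X(k)>1$, so (\ref{response}) forces $M_i(k+1)=1$ almost surely. The step (\ref{U}) is then at most $-\beta(1-Q^*)+\beta\rho\le0$.
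\item If $U(k)<-1-\beta_0$, then $X(k)<-1$, so $M_i(k+1)=0$ almost surely. The step is then at least $\beta Q^*-\beta\rho\ge0$.
\end{itemize}
In the last two cases $U$ stays put or moves towards zero by at most $\beta_0$, so $|U(k+1)|\le|U(k)|$. This completes the induction. \hfill$\blacksquare$

\end{document}
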